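# Equivalence between Counterfactual Regret Minimization and Online Mirror Descent without Future Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) learns separately at each decision point of an Extensive-Form Game (EFG), whereas Follow-the-Regularized-Leader (FTRL) and Online Mirror Descent (OMD) optimize over the whole strategy space. Liu, Jiang, Li and Li identified two CFR algorithms with instances of FTRL and OMD, through a regularizer defined in terms of the decision it is about to produce. In this paper, we remove this future dependence and determine how far the equivalence extends. CFR and CFR+ are exactly FTRL and OMD with a weighted sum of Euclidean norms and nondecreasing weights. Every positive local regularizer gives such an equivalence, with its own form of regret matching. We prove a converse and show that the remaining adaptivity is necessary. Finally, CFR with a linear multiplicative update equals FTRL and OMD with one fixed regularizer, on losses perturbed by an amount independent of the tree. This gives a CFR algorithm with regret at most $\sqrt{2T\ln N}+\ln N$, where $N$ is the number of reduced pure strategies, which is the minimax order on every tree.

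## 1 Introduction

Large two-player zero-sum EFGs are usually solved by letting both players minimize regret. CFR [2] places a small learner at every decision point, most often Regret Matching (RM) or Regret Matching+ (RM+) [3]. The resulting algorithms are called CFR-RM and CFR-RM+. To our knowledge, the best general regret bound for CFR against arbitrary losses is $O(\sqrt{\xi HT\log n})$, obtained with Hedge as the local learner [4]. Here $H$ is the depth, $n$ is the largest number of actions, and $\xi$ is the largest number of decision points that one pure strategy can reach.

FTRL and OMD apply to EFGs through dilated regularizers [5]. With the dilated entropy their regret is $O(\sqrt{T\log N})$ [6, 7, 8], where $N\le n^\xi$ counts the reduced pure strategies. This order was recently shown to be minimax on every tree [9]. The known guarantees of the two families are therefore at least a factor $\sqrt H$ apart.

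Several works connect the families. At a single decision point, RM and RM+ can be derived from dual averaging, FTRL and OMD [10, 11]. On the whole tree, Liu et al. [1] proved that CFR-RM and CFR-RM+ coincide with FTRL and OMD for the *future-dependent* local regularizers
$$
\psi_j^t(u)=\tfrac12\beta_j^t\big(\|u\|_2^2+\|\hat x_j^{t+1}\|_2^2\big). \tag{1}
$$
Here $\hat x^{t+1}_j$ is the decision being computed, and $\beta^t_j$ is the $\ell_1$ norm of the positive regrets, which need not be monotone in $t$. They point out that their analysis covers only Euclidean regularizers and yields no better bound for CFR. Later work has used related connections to design new algorithms [12, 13]. In particular, [12] reads the $\ell_2$ norm of the regrets as an inverse step size, through an approximate comparison with gradient descent.

In this paper, we give an exact equivalence without future dependence, together with its limits. The contributions are:

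- **A stronger equivalence.** The regularizer (1) can be replaced by a multiple of the fixed function $\|u\|_2$. The same holds for every positive local regularizer and its form of regret matching (Theorem 3.4). The theorem of [1] follows.
- **A converse.** Below the root, these forms of regret matching are the only CFR rules that dilated FTRL and OMD with adaptive weights can produce, under a mild condition on the regularizers (Theorem 3.6).
- **Necessity of adaptivity.** No nontrivial CFR algorithm admits a regularizer chosen before the latest loss. CFR-RM needs one adaptive parameter per decision point, which is the number we use (Theorem 3.7).
- **A minimax-optimal CFR.** One fixed regularizer suffices if the losses may be slightly perturbed, and the perturbation has optimal order. This closes the gap between the two families (Theorem 4.1). No form of regret matching can close it (Theorem 4.3).

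## 2 Preliminaries

### 2.1 Sequence-Form Strategy and Regret

We mostly use the notation of [1]. The decision points form a finite tree $\mathcal J$ with root $o$. Point $j$ has $n_j$ actions, and $C_{j,a}$ is the set of its children after action $a$. For $j'\in C_{j,a}$, write $p_{j'}=(j,a)$.

A strategy specifies a decision $\hat x_j\in\Delta^{n_j}$ at every point, reached or not. Its sequence form $x\in\mathcal X$ has blocks $x[j]=x[p_j]\hat x_j$, with $x[p_o]=1$. For losses $l^1,l^2,\dots$, let $L^t=\sum_{s\le t}l^s$ and
$$R^T=\max_{x\in\mathcal X}\sum_{t=1}^T\langle l^t,x^t-x\rangle .$$
Losses are arbitrary real vectors unless a bound is stated. As in [8], their size is $\|l\|_{\mathcal X}=\max_{x\in\mathcal X}\langle |l|,x\rangle$. A game with payoffs in $[-1,1]$ produces losses with $\|l\|_{\mathcal X}\le1$.

For $\gamma\in\mathbb R^{\mathcal J}$, define $(\partial\gamma)[j,a]=\gamma_j-\sum_{j'\in C_{j,a}}\gamma_{j'}$. Since $\sum_ax[j,a]=x[p_j]$, telescoping gives
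$$
\langle\partial\gamma,x\rangle=\gamma_o\qquad\text{for all }x\in\mathcal X. \tag{2}
$$

### 2.2 Counterfactual Regret Minimization

The counterfactual loss, value and instantaneous regret at $j$ are
$$
\hat l^t_j[a]=l^t[j,a]+\sum_{j'\in C_{j,a}}v^t_{j'},\qquad v^t_j=\langle\hat l^t_j,\hat x^t_j\rangle,\qquad r^t_j=v_j^t\mathbf 1-\hat l^t_j .
$$
Thus $r^t=\partial v^t-l^t$ and $v^t_o=\langle l^t,x^t\rangle$. The map from $l^t$ to $(\hat l^t_j)_j$ is triangular with unit diagonal, so the counterfactual losses at different points can be prescribed independently.

A *CFR algorithm* is a deterministic algorithm in which each $\hat x^{t+1}_j$ is a function of $\hat l^1_j,\dots,\hat l^t_j$ alone. CFR-RM plays proportionally to $[\hat R^t_j]^+$, where $\hat R^t_j=\hat R^{t-1}_j+r^t_j$. CFR-RM+ plays proportionally to $\hat Q^t_j=[\hat Q_j^{t-1}+r^t_j]^+$. As in [1], both start from $\epsilon\mathbf 1$ with $\epsilon>0$. Remark 3.5 treats $\epsilon=0$.

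### 2.3 Dilated Regularizers and Localized FTRL, OMD

Given regularizers $q^0,q^1,\dots$, both algorithms start from $x^1=\arg\min q^0$ and continue by
$$
\begin{aligned}
\text{FTRL:}\quad x^{t+1}&=\arg\min_{x\in\mathcal X}\ \langle L^t,x\rangle+q^t(x),\\
\text{OMD:}\quad x^{t+1}&=\arg\min_{x\in\mathcal X}\ \langle l^t,x\rangle+q^t(x)-q^{t-1}(x)+\mathcal B_{q^{t-1}}(x\|x^t),
\end{aligned}
$$
where $\mathcal B$ is the Bregman divergence. These are the definitions of [1], where our $q^t$ is written $q^{0:t}$.

A *local regularizer* is a differentiable, strictly convex function $\psi_j$ on $\Delta^{n_j}$. We represent its tangent plane at $u$ by
$$G_j(u)=\nabla\psi_j(u)+\big(\psi_j(u)-\langle\nabla\psi_j(u),u\rangle\big)\mathbf 1 .$$
Then $\langle G_j(u),u\rangle=\psi_j(u)$ and $\mathcal B_{\psi_j}(w\|u)=\psi_j(w)-\langle G_j(u),w\rangle$.

The *dilated* regularizer $q(x)=\sum_jx[p_j]\psi_j(\hat x_j)$ has divergence $\mathcal B_q(x\|x')=\sum_jx[p_j]\mathcal B_{\psi_j}(\hat x_j\|\hat x'_j)$. An objective $\langle g,x\rangle+q(x)$ is minimized by the bottom-up pass [1, 5]
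$$
W_j=\min_{u\in\Delta^{n_j}}\Big\{\sum_au[a]\Big(g[j,a]+\sum_{j'\in C_{j,a}}W_{j'}\Big)+\psi_j(u)\Big\}. \tag{3}
$$
The minimizers in (3) define the decisions at all points, including unreached ones.

## 3 Equivalence Analysis and its Limits

### 3.1 Weighted FTRL, OMD and General Regret Matching

We keep each local regularizer fixed and let only its weight adapt.

**Definition 3.1.** Fix local regularizers $\psi_j$ and *offset* vectors $b^0,b^1,\dots$, all independent of the losses. Weighted FTRL (W-FTRL) and weighted OMD (W-OMD) use
$$
q^t(x)=\sum_{j}\rho^t_j\,x[p_j]\,\psi_j(\hat x_j)-\langle b^0+\dots+b^t,x\rangle .
$$
The weight $\rho^t_j>0$ may be any function of the entries of $l^1,\dots,l^t$ in the subtree of $j$.

The *standard offsets* are $b^0=\epsilon\mathbf 1$ and $b^t=0$ for $t\ge1$. They only encode the initialization. General offsets are needed for the converse.

Now suppose $\psi_j>0$. For a vector $z$ with a positive entry, let
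$$
\rho_j(z)=\max_{u\in\Delta^{n_j}}\frac{\langle z,u\rangle}{\psi_j(u)},
$$
and let $\pi_j(z)$ be the maximizer. It is unique, because it is a zero of the nonnegative strictly convex function $\rho_j(z)\psi_j-\langle z,\cdot\rangle$.

**Definition 3.2.** The local rules $\psi_j$-RM and $\psi_j$-RM+ start from $z^0_j=b^0[j]$ and update
$$
z^t_j=r^t_j+b^t[j]+\begin{cases}z^{t-1}_j&(\psi_j\text{-RM}),\\ \rho_j^{t-1}G_j(\hat x^t_j)&(\psi_j\text{-RM+}),\end{cases} \tag{4}
$$
$$
\rho^t_j=\rho_j(z^t_j),\qquad \hat x^{t+1}_j=\pi_j(z_j^t). \tag{5}
$$
The offsets are *admissible* if every reachable $z^t_j$ has a positive entry.

The first rule is a potential-based strategy in the sense of [14, 15], with a homogeneous potential. The passage between $\psi_j$ and $\rho_j$ is polar duality, in the spirit of [16].

**Example 3.3.** For $\psi_j=\|\cdot\|_2$ we have $\rho_j(z)=\|[z]^+\|_2$, $\pi_j(z)\propto[z]^+$ and $\rho_j(z)G_j(\pi_j(z))=[z]^+$. So the two rules are RM and RM+. For $1<p<\infty$, the $\ell_{p/(p-1)}$ norm gives polynomial regret matching, $\pi_j(z)\propto([z]^+)^{p-1}$. The support function of $\{y:\sum_ae^{y[a]^2/2}\le en_j\}$ gives NormalHedge [17]: the point $[z]^+/\rho_j(z)$ lies on the boundary of this set, and $\pi_j(z)$ is the normal direction there.

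### 3.2 Equivalence Theorem

**Theorem 3.4.** *Let the $\psi_j$ be positive local regularizers and let the offsets be admissible. On every loss sequence, CFR with $\psi_j$-RM ($\psi_j$-RM+) makes the same decisions as W-FTRL (W-OMD) with the weights (5). The standard offsets are admissible, and for them every weight is nondecreasing in $t$.*

*In particular, CFR-RM is FTRL and CFR-RM+ is OMD with*
$$
q^t(x)=\sum_{j}\rho^t_j\,\|x[j]\|_2-\epsilon\langle\mathbf 1,x\rangle, \tag{6}
$$
*where $\rho^t_j=\|[\hat R^t_j]^+\|_2$ and $\rho^t_j=\|\hat Q^t_j\|_2$, respectively.*

The proof is in Appendix A.2. Monotonicity of these two Euclidean weights is already shown in [1]. The theorem has the following consequences.

- **It implies the equivalence of [1].** We have $\rho^t_j=\beta^t_j\|\hat x^{t+1}_j\|_2$. By the AM–GM inequality, (1) is at least $\rho_j^t\|u\|_2$, with the same value and gradient at $u=\hat x^{t+1}_j$. Substituting (1) therefore changes no minimizer, minimum value or tangent plane used by the algorithms. The future dependence comes from replacing a norm by its tangent quadratic.
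- **The weights have a description within FTRL.** By the proof, $\rho^t_j$ is the unique weight for which $W_j$ in (3) equals the loss $\sum_{s\le t}v^s_j$ suffered in the subtree. At the root this gives
$$\sum_{t\le T}\langle l^t,x^t\rangle=\min_{x\in\mathcal X}\{\langle L^T,x\rangle+q^T(x)\}.$$
So the regret against $x$ is at most $q^T(x)$, with no stability term.

**Remark 3.5.** The statement about (6) also holds for $\epsilon=0$, if CFR plays uniformly and we set $\rho^t_j=0$ while $z^t_j=0$. Under uniform play the entries of $r^t_j$ sum to zero, so the first nonzero state has a positive entry. Until then every decision solves the local problem, and the tie is broken uniformly.

### 3.3 Converse and Necessity of Adaptivity

Call $\psi_j$ *centered* if its minimizer lies in the relative interior of the simplex. Every local regularizer that is symmetric in the actions is centered.

**Theorem 3.6.** *Let every $n_j\ge2$ and every $\psi_j$ be centered. Suppose a W-FTRL (W-OMD) is a CFR algorithm. Then at every $j\ne o$ the function $\psi_j$ is positive, and the decisions and weights are those of $\psi_j$-RM ($\psi_j$-RM+) for some admissible offsets.*

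*If a W-FTRL is CFR-RM, then $\psi_j$ is a multiple of $\|\cdot\|_2$ at every $j\neq o$.*

Thus no choice of weights in Definition 3.1 turns the usual squared Euclidean regularizer into CFR-RM. The root is exempt because its value is never passed upward.

The weights in (6) use the latest loss, and there are $|\mathcal J|$ of them. Neither feature can be removed, even with regularizers that are not dilated.

**Theorem 3.7.**

*(a) Fix a CFR algorithm and losses $l^1,\dots,l^{t-1}$. Suppose there is a function $h:\mathcal X\to\mathbb R$ such that, for every $l^t$,*
$$x^{t+1}\in\arg\min_{x\in\mathcal X}\{\langle l^t,x\rangle+h(x)\}.$$
*Then for each $j\in C_{o,a}$, either $\hat x^{t+1}_o[a]$ does not depend on $l^t$, or $\hat x^{t+1}_j=\hat x^t_j$ for all $l^t$.*

*(b) Let every $n_j\geq2$. Suppose CFR-RM is FTRL with regularizers from a family $(q_\theta)_{\theta\in\Theta}$, $\Theta\subseteq\mathbb R^m$, where $\theta$ may depend arbitrarily on the losses. If the minimizer of $\langle L,x\rangle+q_\theta(x)$ is locally Lipschitz in $\theta$ for each $L$, then $m\ge|\mathcal J|$.*

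Every FTRL or OMD step whose regularizer is chosen before $l^t$ has the form in (a). Such a step cannot be a CFR step once both a parent action and its child respond to the loss. The family (6) satisfies the hypothesis of (b), because $\|\cdot\|_2$ is strongly convex on the simplex. Hence (b) is tight. Both theorems are proved in Appendix A.

## 4 Application: a Minimax-Optimal CFR

### 4.1 Equivalence with a Fixed Regularizer

By Theorem 3.7(a), an equivalence with a fixed regularizer must alter the losses. We show that the alteration can be small, uniformly over all trees.

Let $N_{j,a}=\prod_{j'\in C_{j,a}}N_{j'}$ and $N_j=\sum_aN_{j,a}$. Then $N=N_o$ is the number of reduced pure strategies, and we assume $N\ge2$. For $0<\eta<1$, **CFR-Prod** runs the Prod update [18] on the ordinary counterfactual losses:
$$
\hat x^1_j[a]=\frac{N_{j,a}}{N_j},\qquad \hat x^{t+1}_j[a]=\hat x^t_j[a]\,\frac{1-\eta\,\hat l^t_j[a]}{1-\eta\,v^t_j}. \tag{7}
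$$
Let $d(x)=\sum_{j,a}x[j,a]\ln\hat x_j[a]$ be the dilated entropy.

**Theorem 4.1.** *Suppose $\|l^t\|_{\mathcal X}\le1$ for all $t$. The iterates of CFR-Prod are those of both FTRL and OMD with the fixed regularizer $d/\eta$, run on losses $\tilde l^t$ satisfying*
$$\|\tilde l^t-l^t\|_{\mathcal X}\le\frac{\eta}{2(1-\eta)} .$$
*For $\eta=\big(1+\sqrt{T/(2\ln N)}\big)^{-1}$, its regret on the original losses satisfies*
$$R^T\le\sqrt{2T\ln N}+\ln N .$$

The proof is in Appendix B.1. By [9], there are universal constants $c,C>0$ such that, on every tree and for $T\ge C\log^{14}(N+1)$, every algorithm has expected regret at least $c\sqrt{T\ln N}$ on some distribution of losses with $\|l^t\|_{\mathcal X}\le1$. In this range CFR-Prod is therefore minimax optimal up to a universal constant.

When there are no observations and all losses are terminal, nested Prod updates compose into a single one, as Bayesian mixtures do. The new step is to show that the cross terms arising in a general tree telescope. A related horizon gap for policy optimization with bandit feedback was closed in [19] by using regularized $Q$-functions. Here the values passed upward are unchanged.

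The perturbation has the best possible order.

**Proposition 4.2.** *There is a tree with two decision points on which the following holds for all $0<\eta<1$. Suppose that, on every sequence with $\|l^t\|_{\mathcal X}\le1$, a CFR algorithm agrees with FTRL with regularizer $d/\eta$ on some losses satisfying $\|\tilde l^t-l^t\|_{\mathcal X}\le\delta$. Then $\delta\ge\eta/12$.*

### 4.2 Regret Matching is Suboptimal

A local rule is *shift-invariant* if adding multiples of $\mathbf 1$ to its inputs does not change its decisions. Hedge and all rules of Definition 3.2 are shift-invariant. The update (7) is not.

**Theorem 4.3.** *Let $H\ge2$ and $T\ge H^2$. Consider the complete binary tree with $H$ levels of decision points, in which each nonterminal action has one child. Every CFR algorithm that is shift-invariant below the root has*
$$R^T\ge (H-1)\sqrt T/101$$
*on some losses with $\|l^t\|_{\mathcal X}\le1$. The same bound holds for CFR-RM and CFR-RM+ on a chain of $H$ stop-or-continue decisions.*

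CFR-Prod has regret $O(\sqrt{HT})$ on the binary tree and $O(\sqrt{T\log H})$ on the chain. Together with Theorem 3.6, this shows that CFR and weighted FTRL/OMD with centered regularizers have no minimax-optimal algorithm in common.

## 5 Conclusions and Future Work

CFR-RM and CFR-RM+ are FTRL and OMD with a weighted sum of Euclidean norms. This is one case of a correspondence between positive local regularizers and forms of regret matching, and the correspondence has a converse. A second equivalence, with a fixed regularizer and slightly perturbed losses, shows that counterfactual losses suffice for minimax regret.

Our regret bounds concern adversarial losses. They do not address the faster rates of predictive methods in self-play, and we have not tested CFR-Prod experimentally. CFR-Prod also needs a bound on the losses. It remains open whether a scale-invariant CFR algorithm can attain the same regret.

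## Appendix A. Equivalence Analysis and its Limits

### A.1 Two Lemmas

**Lemma A.1.** *Run W-FTRL (W-OMD) with arbitrary weights. Let $z^0=b^0$, and define $z^t_j$ by the first (second) line of (4), using the algorithm's own weights and decisions. Then for $t\geq0$, the decision $\hat x^{t+1}_j$ is the minimizer in*
$$
D^t_j=\min_{u\in\Delta^{n_j}}\big\{\rho^t_j\psi_j(u)-\langle z^t_j-E^t_j,u\rangle\big\},\qquad E^t_j[a]=\sum_{j'\in C_{j,a}}D^t_{j'}. \tag{8}
$$

*Proof.* Both objectives have the form $\langle g,x\rangle+\sum_j\rho^t_jx[p_j]\psi_j(\hat x_j)$. For FTRL, $g=L^t-\sum_{s=0}^tb^s$. For OMD with $t\geq1$, the formula for the divergence gives
$$g[j]=l^t[j]-b^t[j]-\rho^{t-1}_jG_j(\hat x^t_j).$$
Since $l^s=\partial v^s-r^s$, in both cases $g=\partial\gamma-z^t$. Here $\gamma=\sum_{s\le t}v^s$ for FTRL, $\gamma=v^t$ for OMD, and $\gamma=0$ when $t=0$. Hence
$$g[j,a]+\sum_{j'\in C_{j,a}}W_{j'}=\gamma_j-z^t_j[a]+\sum_{j'\in C_{j,a}}(W_{j'}-\gamma_{j'}).$$
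By induction from the leaves, $W_j=\gamma_j+D^t_j$, and (3) and (8) have the same minimizer. ∎

**Lemma A.2.** *Let every $n_j\ge2$. For any $y$ with all entries greater than $\epsilon$ and any $\gamma\in\mathbb R^{\mathcal J}$, there are losses $l^1,l^2$ for which CFR-RM has $\hat R^2=y$ and $v^1+v^2=\gamma$.*

*Proof.* We prescribe the counterfactual losses at each $j$ separately. Take $\hat l^1_j=-K\mathbf e_1$, so that $\hat R^1_j=\epsilon\mathbf 1+K(\mathbf e_1-\mathbf 1/n_j)$. The quantity $\langle y[j]-\hat R^1_j,\hat x^2_j\rangle$ is continuous in $K>0$, positive for small $K$ and negative for large $K$. Choose $K$ where it vanishes, and put $\hat l^2_j=c\mathbf 1-(y[j]-\hat R^1_j)$. Then $v^2_j=c$ and $\hat R^2_j=y[j]$. Finally take $c=\gamma_j-v^1_j$. ∎

### A.2 Proof for Theorem 3.4

We use induction on $t$. If the decisions agree up to round $t$, then the states $z^t$ agree. We show from the leaves upward that $D^t_j=0$ and $\hat x_j^{t+1}=\pi_j(z^t_j)$.

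If this holds at the children of $j$, then $E^t_j=0$. The objective in (8) is then $\rho_j(z_j^t)\psi_j(u)-\langle z^t_j,u\rangle$. It is nonnegative and vanishes exactly at $\pi_j(z^t_j)$. This proves the equivalence.

For the standard offsets, $z^0_j$ is positive. Since $\langle r^t_j,\hat x^t_j\rangle=0$, either line of (4) gives
$$\langle z^t_j,\hat x^t_j\rangle=\rho^{t-1}_j\psi_j(\hat x^t_j)>0.$$
So $z^t_j$ has a positive entry and $\rho^t_j\ge\rho^{t-1}_j$. Formula (6) follows from Example 3.3 and $x[p_j]\|\hat x_j\|_2=\|x[j]\|_2$. ∎

### A.3 Proof for Theorem 3.6

We use the notation of Lemma A.1. By induction, all quantities at $j$ depend only on losses in the subtree of $j$. Let $u_j^*$ minimize $\psi_j$. As $u^*_j$ is interior, $\nabla\psi_j(u_j^*)$ and $G_j(u_j^*)$ are multiples of $\mathbf 1$. Hence, whatever the weight,
$$
\hat x^{t+1}_j=u^*_j\iff z^t_j-E^t_j\in\mathbb R\mathbf 1. \tag{9}
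$$

**Step 1: for $j\ne o$, $D^t_j$ does not depend on the losses.** This is clear for $t=0$. Let $t\geq1$ and $j\in C_{i,a}$, and take any two loss sequences on the subtree of $j$. Extend both by zero, except on the block of $i$, which we choose as follows.

In the first run, choose $l^s[i]$ for $s=1,\dots,t$ in turn so that $z^s_i-E^s_i\in\mathbb R\mathbf 1$. This is possible because $l^s[i]$ does not affect $E^s_i$ and, modulo $\mathbf 1$, enters $z^s_i$ only as the summand $-l^s[i]$. By (9), $\hat x^2_i=\dots=\hat x^{t+1}_i=u^*_i$.

In the second run, choose $l^s[i]$ so that each $\hat l^s_i$ is the same as in the first run. The algorithm is a CFR algorithm, so the decisions and instantaneous regrets at $i$ agree in the two runs.

The states $z^t_i$ then agree modulo $\mathbf 1$. For FTRL, and for OMD with $t=1$, they are equal. For OMD with $t\ge2$, the only term that may differ is $\rho^{t-1}_iG_i(u^*_i)\in\mathbb R\mathbf 1$.

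By (9), the two vectors $E^t_i$ also agree modulo $\mathbf 1$. They can differ only in coordinate $a$, by the difference between the two values of $D^t_j$. Since $n_i\ge2$, this difference is zero.

**Step 2: the rule is regret matching.** Fix $j\neq o$ and put $\tilde z^t_j=z^t_j+(\partial D^t)[j]$. This sequence satisfies (4) with the offsets $\tilde b^0=b^0+\partial D^0$ and, for $t\ge1$,
$$\tilde b^t=b^t+\partial(D^t-D^{t-1})\quad\text{(FTRL)},\qquad \tilde b^t=b^t+\partial D^t\quad\text{(OMD)}.$$
By Step 1, their blocks at $j$ do not depend on the losses. Equation (8) becomes
$$
\rho^t_j\psi_j(u)\ge\langle\tilde z^t_j,u\rangle\quad\text{for all }u\in\Delta^{n_j},\text{ with equality at }\hat x^{t+1}_j. \tag{10}
$$

To prove $\psi_j>0$, use (9) to choose $\hat l^1_j$ with $\hat x^2_j\ne u^*_j$. Then take $\hat l^2_j=K(\hat x^2_j-u^*_j)$, which gives $\langle r^2_j,u^*_j\rangle=K\|\hat x_j^2-u^*_j\|_2^2$. The other terms of $\tilde z^2_j$ do not depend on $K$. For large $K$, (10) yields $\min\psi_j=\psi_j(u^*_j)>0$.

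Now (10) says that $\tilde z^t_j$ has a positive entry, that $\rho^t_j=\rho_j(\tilde z^t_j)$, and that $\hat x^{t+1}_j=\pi_j(\tilde z^t_j)$. This is (5).

**Step 3: CFR-RM determines the regularizer.** In this case $\tilde z^2_j=\hat R^2_j+b'$ for a fixed vector $b'$. Let $u$ be interior. By Lemma A.2, $\hat R^2_j=Ku$ is reachable for all large $K$. So $u$ maximizes $\langle u+b'/K,w\rangle/\psi_j(w)$ over $w$.

Let $K\to\infty$ and write $\phi=\psi_j/\|\cdot\|_2$. For all interior $u,w$ we obtain
$$\phi(u)\cos\angle(u,w)\le\phi(w).$$
Exchanging $u$ and $w$ gives $|\ln\phi(u)-\ln\phi(w)|=O(\|u-w\|_2^2)$ as $w\to u$. Thus $\ln\phi$ has derivative zero on the interior, and $\phi$ is constant. ∎

### A.4 Proof for Theorem 3.7

**(a)** Choose $l^t$ so that $\hat l^t_o=u$, $\hat l^t_j=w$ and all other counterfactual losses vanish. Then
$$\langle l^t,x\rangle=\langle u,\hat x_o\rangle+\hat x_o[a]\,\langle w,\hat x_j-\hat x^t_j\rangle .$$
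For a CFR algorithm, $\hat x^{t+1}_o=P(u)$ and $\hat x^{t+1}_j-\hat x^t_j=S(w)$ for some functions $P$ and $S$.

The function $F(u,w)=\min_x\{\langle l^t,x\rangle+h(x)\}$ is finite and concave, with supergradient $\big(P(u),\,P(u)[a]S(w)\big)$. Along a segment, the increment of a finite concave function is the integral of any selection of its supergradients [20, Corollary 24.2.1]. Therefore
$$
\begin{aligned}
F(u,w)-F(0,w)&=\int_0^1\langle P(su),u\rangle\,ds,\\
F(u,w)-F(u,0)&=P(u)[a]\int_0^1\langle S(sw),w\rangle\,ds .
\end{aligned}
$$
By the first identity, the left side of the second does not depend on $u$. If $P(u)[a]$ is not constant, the last integral must vanish for every $w$. Then $F(u,\cdot)$ is constant, so its supergradient $P(u)[a]S(w)$ is zero. Taking $u$ with $P(u)[a]>0$ gives $S\equiv0$.

**(b)** Fix $y$ with all entries greater than $\epsilon$ and no block proportional to $\mathbf 1$. For every small $\gamma\in\mathbb R^{\mathcal J}$, Lemma A.2 gives losses with $\hat R^2=y+\partial\gamma$ and $v^1+v^2=\gamma$. All these sequences have the same cumulative loss,
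$$L^2=\partial\gamma-(\hat R^2-\epsilon\mathbf 1)=\epsilon\mathbf 1-y.$$

The smooth map $\gamma\mapsto(\hat x^3_j)_j$ has injective derivative at $0$. Indeed, given a direction $\dot\gamma\ne0$, take a deepest $j$ with $\dot\gamma_j\ne0$. The block $\hat R^2_j$ moves along $\mathbf 1$, which is not parallel to $y[j]$, so its normalization has nonzero derivative.

Fully mixed decisions and their sequence forms are smooth functions of each other. Hence the resulting strategies $x^3$ form a set of Hausdorff dimension $|\mathcal J|$. Since $L^2$ is fixed, this set lies in a locally Lipschitz image of $\Theta$, which has dimension at most $m$. ∎

## Appendix B. A Minimax-Optimal CFR

### B.1 Proof for Theorem 4.1

For $|s|\le1$, let
$$\lambda(s)=-\frac{\ln(1-\eta s)}{\eta}=s+f(s),\qquad f(s)=\sum_{k\ge2}\frac{\eta^{k-1}s^k}{k}.$$
Then $\lambda(s)\ge s$ and $f(1)\le\eta/(2(1-\eta))$. We apply these functions to vectors entrywise.

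**The perturbation.** Fix $t$ and omit it from the notation. Define
$$M_j=\max_a\Big(|l[j,a]|+\sum_{j'\in C_{j,a}}M_{j'}\Big).$$
By induction, $|\hat l_j[a]|$ and $|v_j|$ are at most $M_j$. Also $M_j\le M_o=\|l\|_{\mathcal X}\le1$. In particular, (7) produces fully mixed decisions. Set
$$\tilde l[j,a]=\lambda(\hat l_j[a])-\sum_{j'\in C_{j,a}}\lambda(v_{j'}).$$
With all sums over $C_{j,a}$,
$$\tilde l[j,a]-l[j,a]=f\Big(l[j,a]+\sum v_{j'}\Big)-\sum f(v_{j'}).$$

For each $k\ge2$, the polynomial $(s_0+s_1+\dots+s_m)^k-s_1^k-\dots-s_m^k$ has nonnegative coefficients. So its absolute value is at most its value at any upper bounds on the $|s_i|$. Summing over $k$ gives
$$|\tilde l[j,a]-l[j,a]|\le f\Big(|l[j,a]|+\sum M_{j'}\Big)-\sum f(M_{j'})\le\big(\partial f(M)\big)[j,a].$$
By (2), $\|\tilde l-l\|_{\mathcal X}\le f(M_o)\le f(1)$.

**The equivalence.** Let $\theta^t[j,a]=\ln\hat x^t_j[a]$. Then (7) reads
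$$\theta^1=-\partial\big((\ln N_j)_j\big),\qquad\theta^{t+1}=\theta^t-\eta\,\tilde l^t+\eta\,\partial\lambda(v^t).$$
Moreover,
$$\mathcal B_d(x\|x^t)=\sum_jx[p_j]\,\mathrm{KL}(\hat x_j\|\hat x^t_j)=d(x)-\langle\theta^t,x\rangle .$$
This is nonnegative and vanishes only at $x=x^t$. By (2), $\mathcal B_d(x\|x^1)=d(x)+\ln N$, so $x^1$ minimizes $d$. Again by (2),
$$\langle\tilde l^t,x\rangle+\tfrac1\eta\mathcal B_d(x\|x^t)=\lambda(v^t_o)+\tfrac1\eta\mathcal B_d(x\|x^{t+1}).$$
So $x^{t+1}$ is the OMD iterate. Summing over the rounds gives
$$
\sum_{s\le t}\langle\tilde l^s,x\rangle+\frac{d(x)+\ln N}{\eta}=\sum_{s\le t}\lambda(v^s_o)+\frac1\eta\mathcal B_d(x\|x^{t+1}). \tag{11}
$$
So $x^{t+1}$ is also the FTRL iterate.

**The regret.** In (11), use $\lambda(v^s_o)\ge\langle l^s,x^s\rangle$, $d\le0$, $\mathcal B_d\ge0$ and the perturbation bound. This yields
$$R^T\le\frac{\ln N}{\eta}+\frac{\eta T}{2(1-\eta)}=\ln N+\frac{\ln N}{\kappa}+\frac{\kappa T}2,\qquad\kappa=\frac{\eta}{1-\eta}.$$
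The stated $\eta$ gives $\kappa=\sqrt{2\ln N/T}$, and the bound follows. ∎

### B.2 Proof for Proposition 4.2

At the root, the player stops or continues to a point with two terminal actions. FTRL with $d/\eta$ plays the three pure strategies with exponential weights. The perturbation changes the loss of each by at most $\delta$ per round. Suppose $\delta<\eta/12$. In both runs below, the losses on the root block are zero.

In the first run, the child receives $(1,-1)$ and then $(-1,1)$. Its first decision is uniform, so its values are $0$ and some $v\in[\tanh(\eta(1-\delta)),1]$. In the second run, the child receives $(0,0)$ and then $(v,v)$. The root sees the same counterfactual losses in both runs. Hence
$$\Lambda=\frac1\eta\ln\frac{2\,\hat x^3_o[\text{stop}]}{\hat x^3_o[\text{continue}]}$$
is the same in both.

The exponential-weights formula gives $|\Lambda|\le4\delta$ in the first run and $|\Lambda-v|\le4\delta$ in the second. By concavity of $\tanh$ on $[0,\infty)$,
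$$8\delta\ge v\ge\eta\tanh(11/12)>2\eta/3,$$
which contradicts $\delta<\eta/12$. ∎

### B.3 Proof for Theorem 4.3

**One decision point.** We use Le Cam's two-point method [21]. Let $\varphi(s)=\cos(\pi s/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere. Let $\zeta^1,\dots,\zeta^T$ be independent with density $\varphi^2$, and put $\delta=1/(2\pi\sqrt T)$.

In experiment $a\in\{1,2\}$, the loss of the other action exceeds that of $a$ by $(\zeta^t+\delta)/4$ in round $t$. A shift-invariant rule sees only the loss differences. Up to scaling, these have the law of $\zeta^t+\delta$ in one experiment and of $\zeta^t-\delta$ in the other. We have
$$\|\varphi(\cdot-\delta)-\varphi(\cdot+\delta)\|_{L^2}\le2\delta\|\varphi'\|_{L^2}=\pi\delta .$$
So the one-round Hellinger affinity satisfies $\alpha\ge1-\pi^2\delta^2/2$. The total variation distance between the experiments is at most $\sqrt{1-\alpha^{2T}}\le\pi\delta\sqrt T=1/2$.

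The expected average probabilities of the worse action in the two experiments therefore sum to at least $1/2$. So each $j\ne o$ has an action $a_j$ such that, in experiment $a_j$, the expected total probability of the other action is at least $T/4$. For RM and RM+, both actions have this property by symmetry.

**The losses.** Start at a child $j_1$ of the root and follow the actions $a_j$. On the chain, always follow "continue". This gives a path $j_1,\dots,j_K$ with $K=H-1$, ending in a terminal action.

In round $t$, let $w_k=1-\hat x^t_{j_k}[a_{j_k}]\in[0,1]$. Choose signs $\sigma_1,\dots,\sigma_K$ in turn, each opposite to the current partial sum, so that $|\sum_{i\le k}\sigma_iw_i|\le1$ for all $k$. Put
$$c_k=(\sigma_k\zeta^t+\delta)/4,\qquad s_k=-\sum_{i\le k}w_ic_i,\qquad s_0=0.$$
Give loss $s_k+c_k$ to every terminal sequence that leaves the path at $j_k$. Give loss $s_K$ to the end of the path, and zero to all other sequences. Every loss has absolute value at most $(2+H\delta)/4\le1$. A pure strategy reaches exactly one terminal sequence, so $\|l^t\|_{\mathcal X}\le1$.

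**The regret.** By backward induction, the counterfactual losses at $j_k$ are $s_k$ for $a_{j_k}$ and $s_k+c_k$ for the other action, and the value is $s_{k-1}$. The learner's loss is therefore zero in every round.

The numbers $w_k$ and $\sigma_k$ of round $t$ are determined by earlier rounds, and $\zeta^t$ is symmetric. So for each $k$, the variables $\sigma_k\zeta^t$ are independent over $t$ with density $\varphi^2$. Thus $j_k$ faces experiment $a_{j_k}$. The expected regret against the path is
$$\mathbb E\sum_t\sum_kw_kc_k=\frac\delta4\sum_k\mathbb E\sum_tw_k\ge\frac{K\delta T}{16}=\frac{(H-1)\sqrt T}{32\pi}.$$
Some realization attains at least this value, and $32\pi<101$. Since the algorithm is deterministic, that realization is a fixed loss sequence. ∎
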